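\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fb}{\mathfrak b}
\newcommand{\fe}{\mathfrak e}
\newcommand{\fn}{\mathfrak n}
\newcommand{\cE}{\mathcal E}
\newcommand{\be}{\mathbf e}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Stability of projected WFR flows]{A Sharp Stability Threshold for Projected Wasserstein-Fisher-Rao Flows on Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the projected Wasserstein-Fisher-Rao flow of Ba\~nales and Jaramillo, which fits a Gaussian mixture to the background intensity of a Hawkes process, is attracted to the truth when the model is correctly specified. Let $\sigma$ be the bandwidth, and suppose that the logarithm of the spatial triggering density is $\ell$-Lipschitz. In every dimension $d\geq2$, we prove that the truth is linearly stable for all such backgrounds and kernels if and only if the reaction and transport coefficients satisfy $\kappa_{FR}/\kappa_W\geq\max\{d/(2\sigma^2),\ell^2/4\}$. Below this threshold there are models in which the empirical flow has a $\sqrt T$-consistent equilibrium, but almost no trajectory remains near it. For narrow Gaussian triggering kernels, two components already produce instability. Sufficiency follows from an exact dissipation identity. Necessity rests on a construction in which remote components of the mixture confine the linearized dynamics to a prescribed direction.

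\medskip
\noindent\textsc{Keywords:} Hawkes processes, Wasserstein-Fisher-Rao flows, Gaussian mixtures, tangent-space projection, linear stability.
\end{abstract}

\maketitle

\section{Introduction}

This paper studies the dynamical stability of the estimation method introduced by Ba\~nales and Jaramillo \cite{BJ}. Their method starts from the Wasserstein-Fisher-Rao (WFR) gradient of a Hawkes likelihood, with transport coefficient $\kappa_W$ and reaction coefficient $\kappa_{FR}$. It projects this gradient in $L^2$ onto the tangent spaces of a manifold of Gaussian mixtures. For a catalog observed up to time $T$, the result is an ordinary differential equation
\begin{equation}\label{eq:flow}
G(\theta)\dot\theta=g_T(\theta),
\end{equation}
whose equilibria estimate the background intensity $\rho_\star$.

The analysis in \cite{BJ} concerns those equilibria. It leaves the behavior of trajectories aside, and its conditional consistency theorem places no restriction on the ratio of two positive coefficients. In practice, however, an equilibrium is found by running the flow. We therefore consider the most favorable situation: the truth lies on the manifold, the number of components is known, the catalog is long, and the flow starts arbitrarily close to the truth. Does it stay there? The question has content because, as noted in \cite{BJ}, the projected flow need not increase the likelihood.

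\subsection{Existing results on mixture dynamics and projections}

Yan, Wang and Rigollet \cite{YWR} apply WFR descent to the mixing measure of a Gaussian mixture. Wang et al.\ \cite{Wang} prove convergence of that iteration and exhibit suboptimal attracting fixed points of its particle version; see \cite{Jin} for bad local maxima of mixture likelihoods. These results concern methods that climb the likelihood, where the obstacle is the presence of other attractors. The failure studied here is that the truth itself repels.

Direct $L^2$ projection onto Gaussian mixtures was developed for filtering by Armstrong and Brigo \cite{AB} and extended to several dimensions by Emzir \cite{Emzir}; see also \cite{BP}. We are not aware of a stability threshold in this literature. It is well known that projecting a stable evolution in an unsuitable norm can destabilize it, for instance in temporal-difference learning \cite{TVR}.

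The closest results in spectral theory are those of B\"ogli, Marletta and Tretter \cite{BMT}, who describe through the essential numerical range the spurious eigenvalues produced by freely chosen Galerkin spaces. That freedom is absent here: the space must be the whole tangent space at a mixture, and the same mixture determines the operator. Our constant $d/(2\sigma^2)$ also occurs as the edge of the $L^2(dx)$ spectrum of the Ornstein-Uhlenbeck forward operator \cite{Met}.

\subsection{The stability threshold}

Take $\kappa_W,\kappa_{FR}>0$ and put $\lambda=\kappa_{FR}/\kappa_W$. Let the mixtures have bandwidth $\sigma$, and let the logarithm of the spatial triggering density be $\ell$-Lipschitz. Our main result is that, for $d\geq2$, the truth is linearly stable in every such model if and only if
\begin{equation}\label{eq:threshold}
\lambda\geq\max\Big\{\frac{d}{2\sigma^2},\frac{\ell^2}{4}\Big\}.
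\end{equation}
Theorem~\ref{thm:stable} proves sufficiency, with no condition on the number, weights or separation of the components. Theorem~\ref{thm:unstable} proves that both terms are necessary. The first is necessary for each fixed triggering mechanism, including the Poisson case.

\subsection{Consequences for estimation}

Theorem~\ref{thm:empirical} transfers these conclusions to the observed catalog. In the stable case, a $\sqrt T$-consistent equilibrium attracts a fixed neighborhood of the truth. In the unstable models of Theorem~\ref{thm:unstable} such an equilibrium still exists, but the initial conditions leading to it form a null set. Theorem~\ref{thm:two} gives a two-component instability for Gaussian triggering.

Section~\ref{sec:model} introduces the model and linearizes the flow. Sections~\ref{sec:stable} and \ref{sec:unstable} treat the two sides of the threshold, Section~\ref{sec:empirical} treats empirical trajectories, and Section~\ref{sec:discussion} discusses the scope of the results. The constructions behind the instability theorems are proved in the appendices.

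\section{Model and linearized flow}\label{sec:model}

We recall the objects of \cite{BJ} and reduce stability to a question about one bilinear form. We rescale algorithmic time so that $\kappa_W=1$ and $\kappa_{FR}=\lambda>0$.

\subsection{The Hawkes model}

Events $(t_q,x_q,r_q)$, with $x_q\in\R^d$ and independent, identically distributed marks $r_q$, have conditional intensity
\[
\rho_\star(x)+\sum_{t_q<t}\nu(t-t_q,x-x_q,r_q),\qquad \nu(s,z,r)=\kappa(r)g_0(s)f(z;r).
\]
Here $\nu$ is a known ETAS kernel as in \cite[Section 2]{BJ}, so that $g_0$ and $f(\cdot;r)$ are probability densities. Put $\bar f=\E[\kappa(r_1)f(\cdot;r_1)]$. We always assume $\fn:=\int\bar f<1$, and we allow the Poisson case $\nu=0$.

Let $B(x)$ be the excitation at time zero in the stationary version of the process. By the cluster representation \cite{HO},
\begin{equation}\label{eq:mean}
\rho_\star+\E B=\sum_{j\geq0}\bar f^{*j}*\rho_\star\in L^1(\R^d).
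\end{equation}

For $\ell>0$, let $\mathcal N_\ell$ consist of $\nu=0$ and the kernels for which $\log f(\cdot;r)$ is $\ell$-Lipschitz for every $r$. For example, Ogata's kernel $f(z;r)\propto(1+|z|^2/D(r))^{-q}$ \cite{Ogata} belongs to $\mathcal N_\ell$ with $\ell=q/\sqrt{\inf D}$.

\subsection{The projected flow}

Let $\chi_m$ be the density of $N(m,\sigma^2I)$, and write $\chi=\chi_0$. A \emph{mixture} is a function $\rho_\theta=\sum_{i=1}^ke^{\alpha_i}\chi_{m_i}$ with distinct centers, where $\theta=(\alpha_i,m_i)_{i\leq k}$. The directions $d_j^\theta=\partial_{\theta_j}\rho_\theta$ are linearly independent, and $G(\theta)$ denotes their $L^2$ Gram matrix. Their span depends only on the set $S$ of centers. We denote it by $V_S$ or $V_{\rho_\theta}$.

The observed process starts with empty history and has $N$ events up to time $T$. If $b_q$ is the excitation at the $q$th event, the right-hand side of \eqref{eq:flow} is $g_{T,j}(\theta)=\langle\mathcal A_T(\rho_\theta),d_j^\theta\rangle$, where
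\begin{equation}\label{eq:AT}
\langle\mathcal A_T(\rho),\phi\rangle=\frac1T\sum_{q=1}^N\frac{\rho\,(\lambda\phi-\Delta\phi-\nabla\log\rho\cdot\nabla\phi)}{\rho+b_q}(x_q)-\lambda\int\rho\phi .
\end{equation}
For a mixture $\rho$ and a bounded measurable function $p$, define
\begin{equation}\label{eq:form}
\fa_{\rho,p}(h,\phi)=\int p\,h\,(\lambda\phi-\Delta\phi-\nabla\log\rho\cdot\nabla\phi)\,dx .
\end{equation}
The limiting generalized gradient of \cite[Section 5.2]{BJ} can then be written as
\begin{equation}\label{eq:A}
\langle\mathcal A(\rho),\phi\rangle=\fa_{\rho,p_\rho}(\rho_\star-\rho,\phi),\qquad p_\rho=\E\Big[\frac{\rho}{\rho+B}\Big].
\end{equation}
The limiting flow is $G(\theta)\dot\theta=g(\theta)$, with $g_j(\theta)=\langle\mathcal A(\rho_\theta),d_j^\theta\rangle$.

\subsection{Linearization}

From now on $\rho_\star=\rho_{\theta_\star}$ is a mixture, and $\fa_\star$ denotes $\fa_{\rho_\star,p_{\rho_\star}}$. For $\pi=\rho_\theta/(\rho_\theta+b)$ we have $\partial_\theta\pi=\pi(1-\pi)\partial_\theta\log\rho_\theta$. Thus all $\theta$-derivatives of $\pi$ grow at most polynomially in $x$, uniformly in $b\geq0$ and locally uniformly in $\theta$. In particular $g$ is smooth. By \eqref{eq:A}, $g(\theta_\star)=0$, and the Jacobian of $G^{-1}g$ at $\theta_\star$ is
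\[
J=-G(\theta_\star)^{-1}A,\qquad A_{ji}=\fa_\star(d_i^{\theta_\star},d_j^{\theta_\star}).
\]
We call $\rho_\star$ \emph{stable} if all eigenvalues of $J$ have negative real part, and \emph{unstable} if $J$ has a positive real eigenvalue.

The sign of the determinant of a bilinear form does not depend on the basis. We use two criteria.
\begin{itemize}
\item[(S)] If $\fa_\star(h,h)>0$ for all nonzero $h\in V_{\rho_\star}$, then $\rho_\star$ is stable, because $GJ+J^\top G$ is negative definite.
\item[(U)] If $\det\fa_\star<0$ on $V_{\rho_\star}$, then $J$ is invertible and $\rho_\star$ is unstable, because $\det(z-J)$ is negative at $z=0$ and positive for large $z$.
\end{itemize}
Rescaling space replaces $(\sigma,\ell,\lambda)$ by $(1,\sigma\ell,\sigma^2\lambda)$ and does not affect stability.

\subsection{Low and high event rates}

The function $p_{\rho_\star}$ is not explicit, but it has two explicit limits.

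\begin{proposition}\label{prop:rates}
Fix a kernel and a mixture $\rho$, and let $\rho_\star=W\rho$. On $V_\rho$, the form $\fa_\star$ converges to $\fa_{\rho,1}$ as $W\to0$, and to $\fa_{\rho,\bar p}$ as $W\to\infty$, where $\bar p=\rho/\sum_{j\geq0}\bar f^{*j}*\rho$.
\end{proposition}

\begin{proof}
Write $B^W$ for the excitation. It is a sum of contributions from a Poisson process of clusters whose intensity is proportional to $W$. Hence, for almost every $x$, there is a measure $\Pi_x$ with $\int b\,\Pi_x(db)=\E B^1(x)<\infty$ such that
\[
\E e^{-sB^W(x)/W}=\exp\Big\{-\int W(1-e^{-sb/W})\,\Pi_x(db)\Big\},\qquad s>0.
\]
The integrand is at most $sb$. It tends to $0$ as $W\to0$ and to $sb$ as $W\to\infty$. So $B^W(x)/W$ tends in probability to $0$ and to $\E B^1(x)$, respectively. By \eqref{eq:mean}, $p_{\rho_\star}$ tends almost everywhere to $1$ and to $\bar p$. Since $\nabla\log\rho_\star$ does not depend on $W$, dominated convergence in \eqref{eq:form} finishes the proof.
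\end{proof}

\section{Stability above the threshold}\label{sec:stable}

The form \eqref{eq:form} is not symmetric, but its quadratic part can be computed for each realization of the excitation.

\begin{theorem}\label{thm:stable}
Let $d\geq1$ and $\nu\in\mathcal N_\ell$, and assume \eqref{eq:threshold}. Then $\fa_{\rho,p_\rho}(h,h)>0$ for every mixture $\rho$ and every nonzero Schwartz function $h$. In particular, every mixture $\rho_\star$ is stable. In the Poisson case, $\lambda\geq d/(2\sigma^2)$ suffices.
\end{theorem}

\begin{proof}
Almost surely $B$ is finite almost everywhere and $B(x)\leq e^{\ell|x-y|}B(y)$. Hence either $B\equiv0$ or $\log B$ is $\ell$-Lipschitz. Fix such a realization and put
\[
\pi=\frac\rho{\rho+B},\qquad a=\nabla\log\rho,\qquad b=\nabla\log B,
\]
with $b=0$ if $B\equiv0$. Then $\nabla\pi=\pi(1-\pi)(a-b)$ almost everywhere. Integrating the Laplacian by parts gives
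\[
\fa_{\rho,\pi}(h,h)=\int\pi|\nabla h|^2-\pi^2h\,a\cdot\nabla h-\pi(1-\pi)h\,b\cdot\nabla h+\lambda\pi h^2 .
\]
A further integration by parts turns the second term into
\[
\int\tfrac12\pi^2h^2\Delta\log\rho+\pi^2(1-\pi)h^2\,a\cdot(a-b).
\]
Both steps are justified because all coefficients have polynomial growth. Completing two squares, we obtain the dissipation identity
\begin{align}\label{eq:identity}
\fa_{\rho,\pi}(h,h)={}&\int\pi\Big|\nabla h-\frac{1-\pi}2hb\Big|^2+\int\pi^2(1-\pi)\Big|a-\frac b2\Big|^2h^2\nonumber\\
&+\int\pi h^2\Big(\lambda+\frac\pi2\Delta\log\rho-\frac{1-\pi}4|b|^2\Big).
\end{align}

The function $\log\rho+|x|^2/(2\sigma^2)$ is the logarithm of a positive sum of exponentials, and so is convex. Thus $\Delta\log\rho\geq-d/\sigma^2$. The last bracket in \eqref{eq:identity} is therefore at least $\lambda-\pi d/(2\sigma^2)-(1-\pi)\ell^2/4\geq0$.

Suppose that all three integrals vanish. If $B\equiv0$, the first gives $\nabla h=0$, which is impossible. Otherwise it gives $|\nabla h|\leq\ell|h|/2$, so $h$ has no zeros by Gronwall's inequality. Since $0<\pi<1$, the second then gives $a=b/2$ almost everywhere. This is impossible because $a$ is unbounded. Hence $\fa_{\rho,\pi}(h,h)>0$. Take expectations and apply (S). In the Poisson case $\ell$ may be chosen arbitrarily small.
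\end{proof}

Because $\rho$ is arbitrary, the theorem also has a global consequence. Let $\rho\neq\rho_\star$ be an equilibrium of the limiting flow with any number of components. As $\rho\in V_\rho$,
\[
\langle\mathcal A(\rho),\rho_\star\rangle=\langle\mathcal A(\rho),\rho_\star-\rho\rangle>0 .
\]
Under \eqref{eq:threshold}, the truth is therefore the only equilibrium satisfying $\langle\mathcal A(\rho),\chi_m\rangle\leq0$ for all $m$.

\section{Instability below the threshold}\label{sec:unstable}

We now construct models satisfying (U). In the propositions of this section and in the appendices, $\sigma=1$. We write $\be_1,\be_2$ for the first two coordinate vectors and $\tau_yF=F(\cdot+y)$.

\subsection{Heuristic considerations}

In the Poisson case, \eqref{eq:identity} gives
\begin{equation}\label{eq:poisson}
\fa_{\rho,1}(h,h)\geq\|\nabla h\|_{L^2}^2+(\lambda-d/2)\|h\|_{L^2}^2,
\end{equation}
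with equality when $\rho$ is a single Gaussian. If $\lambda<d/2$, a slowly varying $h$ makes the right-hand side negative. This indicates only transient growth, since a nonsymmetric flow can carry $h$ into damped directions. To produce an eigenvalue, we must prevent that transfer.

We first represent $h$ using a cluster of centers placed along a convex polygon. Heavy components far from the cluster then penalize the tails of tangent vectors. Penalties directed at the vertices remove the derivatives of the Gaussians. A penalty directed at an edge would remove both of its endpoints. However, additional centers placed just outside the edge can cancel one combination of their tails, so that only one linear relation is enforced. One relation for each edge leaves only the multiples of $h$. The next subsection states this precisely.

\subsection{Selection of a tangent direction}

Put $E_m(x)=e^{m\cdot x}$. For a finite set $S$, let
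\[
\cE_S=\Big\{\sum_{m\in S}(b_m+v_m\cdot x)E_m:\ b_m\in\R,\ v_m\in\R^d\Big\}.
\]
This space is translation invariant, and $V_S=e^{-|x|^2/2}\cE_S$. We identify forms on the two spaces.

A sequence of forms on finite-dimensional Euclidean spaces is \emph{uniformly invertible} if the inverses of their matrices in orthonormal bases are eventually bounded in operator norm. Adding a perturbation of norm $o(1)$ preserves this property. It also preserves the sign of the determinant, since the segment joining the two matrices consists of invertible matrices. Neither fact depends on the dimensions.

\begin{proposition}\label{prop:selection}
Let $d\geq2$, let $\omega(x)\propto e^{-a|x-x_0|^2}$ with $a>0$, and let $\langle\cdot,\cdot\rangle_\omega$ be the inner product of $L^2(\omega\,dx)$. Let $\fa(F,H)$ be the integral against $\omega$ of a bilinear expression in $(F,\nabla F)$ and $(H,\nabla H)$ with polynomial coefficients. Suppose that $\fa(P,P)<0$ for some polynomial $P$.

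Then there are a finite set $S\ni0$ and constants $I,C$ with the following property. For all large integers $t$, there are distinct $y_1,\dots,y_I\in t\mathbb Z^d$ and numbers $\gamma_i$ satisfying
\begin{equation}\label{eq:sizes}
y_i\cdot\be_2\geq t,\qquad |y_i|\leq Ct^3,\qquad 0<\gamma_i\leq e^{C|y_i|},
\end{equation}
such that, with
\[
\fe_t(F,H)=\sum_{i=1}^I\gamma_i\langle\tau_{y_i}F,\tau_{y_i}H\rangle_\omega,\qquad \|F\|_t^2=\|F\|_\omega^2+\fe_t(F,F),
\]
the forms $\fa+\fe_t$ on $(\cE_S,\|\cdot\|_t)$ are uniformly invertible and have negative determinant.
\end{proposition}

Appendix~\ref{app:selection} gives the proof. It remains to generate $\fe_t$ with actual mixture components, and to control the tangent directions that these components add. Appendix~\ref{app:poisson} does this for the Poisson form.

\begin{proposition}\label{prop:poisson}
If $d\geq2$ and $\lambda<d/2$, there is a mixture $\rho$ with $\det\fa_{\rho,1}<0$ on $V_\rho$.
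\end{proposition}

\subsection{Excitation from a remote source}

The second term of the threshold comes from light components lying in the aftershock field of a distant heavy one. If that field decays like $e^{-\beta x_1}$, the relevant form is
\begin{equation}\label{eq:b}
\fb_\rho(h,\phi):=\fa_{\rho,\rho e^{\beta x_1}}(h,\phi)=\int\rho\,e^{\beta x_1}\big[(\nabla h+\beta h\be_1)\cdot\nabla\phi+\lambda h\phi\big]\,dx .
\end{equation}

\begin{proposition}\label{prop:remote}
Let $f$ be independent of the mark and equal to the density of $\int N(0,vI)\,\mu(dv)$, where $\mu$ is a point mass or a gamma law on $(0,\infty)$. Let $\beta>0$ satisfy
\begin{equation}\label{eq:beta}
\fn\int e^{\beta^2v/2}\,\mu(dv)=1.
\end{equation}
Given a mixture $\rho$, put $\rho_R=\chi_{-R\be_1}+e^{-R^{3/2}}\rho$, and let $\bar p_R$ be the corresponding function from Proposition~\ref{prop:rates}. There are numbers $\eta_R>0$ and a positive definite form $\mathfrak h$ on $V_\chi$ such that
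\[
\lim_{R\to\infty}\fa_{\rho_R,\bar p_R}\big(\tau_{R\be_1}h_0+\eta_Rh,\ \tau_{R\be_1}\phi_0+\eta_R\phi\big)=\mathfrak h(h_0,\phi_0)+\fb_\rho(h,\phi)
\]
for all $h_0,\phi_0\in V_\chi$ and $h,\phi\in V_\rho$.
\end{proposition}

\begin{proposition}\label{prop:tilted}
If $d\geq2$ and $\lambda<\ell^2/4$, there are $\beta\in(0,\ell)$ and a mixture $\rho$ with $\det\fb_\rho<0$ on $V_\rho$.
\end{proposition}

These two statements are proved in Appendices~\ref{app:remote} and \ref{app:tilted}.

\subsection{Sharpness of the threshold}

\begin{theorem}\label{thm:unstable}
Let $d\geq2$ and $\sigma,\ell>0$.
\begin{itemize}
\item[(a)] If $\lambda<d/(2\sigma^2)$, then every subcritical kernel, including $\nu=0$, admits an unstable mixture $\rho_\star$.
\item[(b)] If $\lambda<\ell^2/4$, then some kernel in $\mathcal N_\ell$, with a radial Mat\'ern spatial density, admits an unstable mixture $\rho_\star$.
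\end{itemize}
In both cases $J$ can be taken invertible.
\end{theorem}

\begin{proof}
Rescale so that $\sigma=1$. For (a), take $\rho$ from Proposition~\ref{prop:poisson}. By Proposition~\ref{prop:rates}, $\rho_\star=W\rho$ satisfies (U) for small $W$.

For (b), take $\beta$ and $\rho$ from Proposition~\ref{prop:tilted}. Let $\mu$ be the gamma law with shape $d+1$ and rate $\ell^2/2$. Then $f(z)\propto|z|^\alpha K_\alpha(\ell|z|)$, where $\alpha=d/2+1$ and $K_\alpha$ is the modified Bessel function. Since $|\nabla\log f|=\ell K_{\alpha-1}/K_\alpha\leq\ell$, the kernel belongs to $\mathcal N_\ell$. The branching ratio $\fn=(1-\beta^2/\ell^2)^{d+1}$ satisfies \eqref{eq:beta}. By Proposition~\ref{prop:remote}, $\det\fa_{\rho_R,\bar p_R}<0$ on $V_{\rho_R}$ for large $R$. Fix such an $R$. By Proposition~\ref{prop:rates}, $\rho_\star=W\rho_R$ satisfies (U) for large $W$.
\end{proof}

The selection argument is needed to reach the exact constants. Instability itself can be much simpler.

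\begin{theorem}\label{thm:two}
Let $d\geq2$, let $f$ be the density of $N(0,s^2I)$ for every mark, and let $0<\fn<1$. If
\begin{equation}\label{eq:two}
\lambda<\frac{4\log(1/\fn)}{9s^2}-\frac{d+5}{3\sigma^2},
\end{equation}
then there is an unstable mixture with two components.
\end{theorem}

\begin{proof}
Rescale so that $\sigma=1$. Equation \eqref{eq:beta} gives $\beta^2=2\log(1/\fn)/s^2$. Direct differentiation shows that
\begin{equation}\label{eq:hermite}
\lambda h-\Delta h+x\cdot\nabla h=
\begin{cases}(\lambda+d-2|x|^2)h,&h=\chi,\\(\lambda+d+3-2|x|^2)h,&h=x_i\chi.\end{cases}
\end{equation}
Under the density proportional to $x_2^2\chi^3e^{\beta x_1}$, the mean of $|x|^2$ is $(d+2)/3+\beta^2/9$. Thus $\fb_\chi(x_2\chi,x_2\chi)$ has the sign of $\lambda+(d+5)/3-2\beta^2/9$, which is negative by \eqref{eq:two}.

Apply Proposition~\ref{prop:remote} with $\rho=\chi$, and put $\rho_\star=W\rho_R$. For large $R$ and then large $W$, the form $\fa_\star$ has negative determinant on the span of $x_2\chi_{-R\be_1}$ and $x_2\chi$. This span consists of the tangent vectors that are odd in $x_2$. The model is invariant under the reflection $x_2\mapsto-x_2$, so both $G$ and $A$ split into odd and even blocks. The argument for (U) applies to the odd block.
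\end{proof}

\section{Empirical trajectories}\label{sec:empirical}

We return to the flow computed from a catalog. Assume that $\int|z|\bar f(z)\,dz<\infty$, as holds for the Gaussian and Mat\'ern kernels above. We use the following consequence of \cite[Propositions 5.2 and 5.4, Appendix D]{BJ}, whose proof also covers $\nu=0$:
\begin{equation}\label{eq:ulln}
\sup_{\rho,\phi}|\langle\mathcal A_T(\rho)-\mathcal A(\rho),\phi\rangle|\longrightarrow0\quad\text{in probability}.
\end{equation}
Here $\rho$ ranges over mixtures with centers in a fixed ball and mass in a fixed compact subset of $(0,\infty)$, and $\phi$ ranges over a bounded subset of the Schwartz space.

\begin{theorem}\label{thm:empirical}
There is a deterministic compact neighborhood $\mathcal U$ of $\theta_\star$ such that the following statements hold with probability tending to one as $T\to\infty$.
\begin{itemize}
\item[(a)] If $J$ is invertible, \eqref{eq:flow} has exactly one equilibrium $\hat\theta_T$ in $\mathcal U$. It satisfies $\hat\theta_T-\theta_\star=O_{\mathbb P}(T^{-1/2})$.
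\item[(b)] If $\rho_\star$ is stable, every trajectory starting in $\mathcal U$ converges to $\hat\theta_T$, at an exponential rate independent of $T$.
\item[(c)] If $\rho_\star$ is unstable, the initial conditions whose trajectories eventually remain in $\mathcal U$ form a Lebesgue null subset of the parameter space.
\end{itemize}
\end{theorem}

\begin{proof}
Put $X_T=G^{-1}g_T$ and $X=G^{-1}g$. By \eqref{eq:ulln}, $X_T\to X$ uniformly near $\theta_\star$, in probability. With $\rho=\rho_\theta$ and $\phi=d_j^\theta$, the summands in \eqref{eq:AT} have $\theta$-derivatives of order at most two bounded uniformly in $(x_q,b_q)$. Since $\E N=O(T)$, the $C^2$ norm of $X_T$ near $\theta_\star$ is $O_{\mathbb P}(1)$. Interpolation gives $X_T\to X$ in $C^1$ on a smaller neighborhood, in probability.

At $\rho=\rho_\star$, the compensator of the sum in \eqref{eq:AT} is $T\lambda\int\rho_\star\phi$. Thus $Tg_T(\theta_\star)$ is a martingale with variance $O(T)$, and $X_T(\theta_\star)=O_{\mathbb P}(T^{-1/2})$.

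Below, $\mathcal U$ is a sufficiently small closed ball for a fixed Euclidean norm, and assertions about $X_T$ hold with probability tending to one. For (a), the map $\theta\mapsto\theta-J^{-1}X_T(\theta)$ sends $\mathcal U$ into itself with Lipschitz constant at most $1/2$. Its fixed point lies within $2|J^{-1}X_T(\theta_\star)|$ of $\theta_\star$.

For (b), use the norm given by the positive definite solution of $\mathsf HJ+J^\top\mathsf H=-I$. On $\mathcal U$ we have $\mathsf H\,DX_T+DX_T^\top\mathsf H\preceq-I/2$. Since $X_T(\theta_\star)$ is small, $X_T$ points inward on $\partial\mathcal U$. Trajectories therefore stay in $\mathcal U$, where their distance to $\hat\theta_T$ decays exponentially.

For (c), choose $\zeta>0$ below a positive eigenvalue of $J$ and different from the real part of every eigenvalue. Solving Lyapunov's equation on the stable and unstable subspaces of $J-\zeta$ gives a symmetric matrix $\mathsf H$ and a vector $v$ with
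\[
\mathsf H(J-\zeta)+(J-\zeta)^\top\mathsf H\succ0,\qquad v^\top\mathsf Hv>0.
\]
The first inequality persists on $\mathcal U$ with $DX_T$ in place of $J$. If $\delta$ is the difference of two trajectories that never leave $\mathcal U$, then $q=\delta^\top\mathsf H\delta$ is bounded and satisfies $\dot q\geq2\zeta q$. Hence $q(0)\leq0$. The closed set of points whose trajectories never leave $\mathcal U$ thus meets each line parallel to $v$ at most once, and is null by Fubini's theorem. Its preimages under the flow at integer times are null as well, because the flow maps are diffeomorphisms onto their images.
\end{proof}

\section{Discussion}\label{sec:discussion}

The instability is created by the projection. In the Poisson case, the unprojected linearization is $h\mapsto\nabla\cdot(\rho_\star\nabla(h/\rho_\star))-\lambda h$, which is symmetric and negative in $L^2(1/\rho_\star)$. This also gives our result a meaning outside statistics. Project the reversible Fokker-Planck equation with stationary state $\rho_\star$ onto the mixtures of bandwidth $\sigma$, with free weights and centers. Its Jacobian at $\rho_\star$ is the Poisson matrix $J+\lambda$. By Theorems~\ref{thm:stable} and \ref{thm:unstable}, for $d\geq2$ the supremum of the real parts of its eigenvalues over all mixtures is exactly $d/(2\sigma^2)$. An exactly representable stationary state can therefore repel the projected dynamics.

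The ratio $\kappa_W/\kappa_{FR}$ is a squared length, and \eqref{eq:threshold} gives a rule for choosing it before any fit is computed. The planar experiments of \cite{BJ} use $\lambda=1$, for which the bandwidth condition is $\sigma^2\geq1$. Their simulated Poisson intensity lies exactly on this threshold and is stable. Their seismic fit uses $\sigma^2=0.6$. With that bandwidth, $s^2=0.0065$ and $\fn\leq1/2$, the right-hand side of \eqref{eq:two} exceeds $40$. This comparison only indicates the scales involved. Their triggering variance depends on magnitude, their implementation uses ADAM and merging, and we make no claim that their fitted model is unstable.

The threshold is a worst-case statement. Our examples have very unequal weights, and those approaching the sharp constants have many components. We have not determined the threshold for a fixed number of components or for comparable weights. Necessity in dimension one also remains open, since Proposition~\ref{prop:selection} uses planar convexity.

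\appendix

\section{Selection of a tangent direction}\label{app:selection}

This appendix proves Proposition~\ref{prop:selection}. We choose the centers, encode the selected direction in a fixed quadratic form, and obtain that form as a limit of penalties. For symmetric forms we abbreviate $\fe(F,F)$ to $\fe(F)$.

\subsection{A concave chain of centers}

Call $m_0,\dots,m_n\in\R^d$ a \emph{chain} if their first coordinates strictly increase and the polygonal line through their projections on the $(\be_1,\be_2)$-plane has strictly decreasing slopes. This is an open condition. We claim that there are a rational chain with $m_0=0$ and a function
\begin{equation}\label{eq:F0}
F_0=\sum_{j=0}^nc_jE_{m_j},\qquad \fa(F_0,F_0)<0,\qquad c_jc_{j+1}<0 .
\end{equation}

Let $D\geq\max\{1,\deg P\}$. A generic chain of $\binom{D+d}d$ points is unisolvent for polynomials of degree at most $D$, and we translate it so that $m_0=0$. For multi-indices $|\alpha|\leq D$, choose $b_{\alpha j}$ with $\sum_jb_{\alpha j}m_j^{\alpha'}=\alpha!\,\delta_{\alpha\alpha'}$ for all $|\alpha'|\leq D$. Taylor's formula gives
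\[
\epsilon^{-|\alpha|}\sum_jb_{\alpha j}E_{\epsilon m_j}(x)=x^\alpha+O(\epsilon e^{C|x|}),
\]
and likewise for the gradients. For small $\epsilon$, some combination $F_0$ of the $E_{\epsilon m_j}$ therefore satisfies $\fa(F_0,F_0)<0$.

Perturb its coefficients so that none vanishes. Whenever two consecutive coefficients have the same sign, insert a center at the midpoint plus a small positive multiple of $\be_2$, with a tiny coefficient of the opposite sign. Finally, perturb the nonzero centers to rational points. This proves \eqref{eq:F0}.

\subsection{One relation for each edge}

Let $m\neq m'$ and $r>0$. We claim that $(b+rb')^2$ is a limit of quadratic forms
\begin{equation}\label{eq:link}
(b,b')\longmapsto\varkappa\dist_\omega(bE_m+b'E_{m'},\cE_Z)^2,
\end{equation}
where $\varkappa>0$ and $Z$ is a finite subset of the open segment $(m,m')$.

In coordinates parallel and orthogonal to the segment, $\omega$ factorizes, and all the exponentials involved share the same transverse factor. After centering the transverse linear terms, their contribution to $\cE_Z$ is orthogonal to its remaining part and to $E_m,E_{m'}$. It therefore suffices to treat $d=1$.

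As $N$ distinct points merge at $z$, a basis of divided differences shows that $\cE_Z$ converges to $\{qE_z:\deg q<2N\}$. Under the probability measure proportional to $\omega E_z^2$, an affine function $Y$ of $x$ is standard normal, and
\[
E_m/E_z=\varrho\,e^{uY-u^2/2},\qquad u=(m-z)/\sqrt{2a},
\]
with $\varrho>0$ continuous in $z$. Define $\varrho',u'$ in the same way from $m'$. By the Hermite expansion, the limiting squared distance is proportional to
\[
\sum_{l\geq2N}\frac{(b\varrho u^l+b'\varrho'u'^{\,l})^2}{l!}.
\]
Since $u=0$ at $z=m$ and $u'=0$ at $z=m'$, some intermediate $z$ satisfies $\varrho'u'^{\,2N}=r\varrho u^{2N}$. Both $|u|$ and $|u'|$ are bounded independently of $N$, so for this $z$ the sum equals
\[
\frac{(\varrho u^{2N})^2}{(2N)!}\Big[(b+rb')^2+O(N^{-1})(b^2+b'^2)\Big].
\]
This proves the claim.

Let $U$ be the span of $E_{m_0},\dots,E_{m_n}$ and put $r_j=-c_j/c_{j+1}>0$. For $F=\sum b_jE_{m_j}$, define $\mathfrak d(F)=\sum_{j<n}(b_j+r_jb_{j+1})^2$. Its kernel is $\R F_0$. Hence the leading coefficient of the polynomial $\Lambda\mapsto\det(\fa+\Lambda\mathfrak d)$ on $U$ has the sign of $\fa(F_0,F_0)$. Fix a large $\Lambda$ and approximate each square using \eqref{eq:link}. We obtain $\varkappa_j>0$ and finite sets $Z_j\subset(m_j,m_{j+1})$ such that
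\begin{equation}\label{eq:e}
\fe(F)=\sum_{j<n}\varkappa_j\dist_\omega(b_jE_{m_j}+b_{j+1}E_{m_{j+1}},\cE_{Z_j})^2
\end{equation}
satisfies $\det(\fa+\fe)<0$ on $U$. By continuity, this remains true after replacing each $Z_j$ by $Z_j+\delta\be_2$ with $\delta>0$ small. We make this replacement and set $S=\{m_0,\dots,m_n\}\cup\bigcup_jZ_j$.

\subsection{The penalties}

For small $\delta$, concavity and rationality of the chain provide the following integer vectors, all with positive second coordinate.
\begin{itemize}
\item For each $j<n$, a vector $\xi_j$ such that $\xi_j\cdot(m-m_j)$ is positive on $Z_j$, zero at $m_j$ and $m_{j+1}$, and negative on the rest of $S$.
\item For each $j\leq n$, linearly independent vectors $\xi_{j1},\dots,\xi_{jd}$ such that $m_j$ is the unique maximizer of each $m\mapsto\xi_{jl}\cdot m$ on $S$.
\end{itemize}
Define
\[
\fe_t(F)=\sum_{j<n}\varkappa_j\big\|e^{-t\xi_j\cdot m_j}\tau_{t\xi_j}F\big\|_\omega^2+t^{-2}\sum_{j,l}\big\|e^{-t^3\xi_{jl}\cdot m_j}\tau_{t^3\xi_{jl}}F\big\|_\omega^2 .
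\]
This has the required form and satisfies \eqref{eq:sizes}. We prove two properties.
\begin{itemize}
\item[(i)] If $F_t\to F$ in $\cE_S$ along a subsequence and $\fe_t(F_t)$ is bounded, then $F\in U$ and $\fe(F)\leq\liminf\fe_t(F_t)$.
\item[(ii)] For every $F\in U$ there are $F_t\to F$ with $\fe_t(F_t)\to\fe(F)$.
\end{itemize}
Both rely on the equivalence of norms on the fixed space $\cE_S$ and on the formula
\[
\tau_yF=\sum_{m\in S}e^{y\cdot m}(b_m+v_m\cdot y+v_m\cdot x)E_m .
\]

For (i), the second sum in $\fe_t$ shows that the coefficients of $F_t$ satisfy $b_{m_j}+t^3v_{m_j}\cdot\xi_{jl}=O(t)$. Thus $v_{m_j}=O(t^{-2})$. The first sum shows that the coefficients at the points of $Z_j$ are $O(te^{-ct})$. Hence $F\in U$, say $F=\sum b_jE_{m_j}$, and
\[
e^{-t\xi_j\cdot m_j}\tau_{t\xi_j}F_t\in b_jE_{m_j}+b_{j+1}E_{m_{j+1}}+\cE_{Z_j}+o(1).
\]
The inequality follows from \eqref{eq:e}.

For (ii), let $H_j\in\cE_{Z_j}$ attain the $j$th distance in \eqref{eq:e}, and put
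\[
F_t=F-\sum_{j<n}e^{t\xi_j\cdot m_j}\tau_{-t\xi_j}H_j .
\]
The correction is $O(te^{-ct})$, and $e^{-t\xi_j\cdot m_j}\tau_{t\xi_j}F_t\to b_jE_{m_j}+b_{j+1}E_{m_{j+1}}-H_j$. Since $F_t$ has $v_{m_j}=0$, the second sum in $\fe_t(F_t)$ is $O(t^{-2})$. This proves (ii).

\subsection{Passage to the determinant}

We use the standard passage from variational to resolvent convergence \cite{DM}. Let $\mathsf A,\mathsf E_t,\mathsf E$ represent $\fa,\fe_t,\fe$ with respect to $\langle\cdot,\cdot\rangle_\omega$, and put $\mathsf R_t=(1+\mathsf E_t)^{-1}$. The vector $\mathsf R_tF$ minimizes $\|H-F\|_\omega^2+\fe_t(H)$ over $H\in\cE_S$, and the minimum is at most $\|F\|_\omega^2$. By (i) and (ii), each limit point of $\mathsf R_tF$ minimizes $\|H-F\|_\omega^2+\fe(H)$ over $U$. Therefore $\mathsf R_t\to\mathsf R$, where $\mathsf R$ equals $(1+\mathsf E)^{-1}$ on $U$ and zero on $U^\perp$.

The map $\mathsf R_t^{1/2}$ is an isometry from $\|\cdot\|_\omega$ to $\|\cdot\|_t$. It pulls $\fa+\fe_t$ back to the operator
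\[
1+\mathsf R_t^{1/2}(\mathsf A-1)\mathsf R_t^{1/2}\longrightarrow1+\mathsf R^{1/2}(\mathsf A-1)\mathsf R^{1/2}.
\]
The limit is block diagonal. It is the identity on $U^\perp$ and is congruent to $\fa+\fe$ on $U$, so its determinant is negative. This proves Proposition~\ref{prop:selection}.

\section{Realization in the Poisson form}\label{app:poisson}

This appendix proves Proposition~\ref{prop:poisson}. We find a drift that produces the penalties, approximate it by the drift of a mixture, and check that the added tangent directions decouple. Constants do not depend on $t$.

Let $\omega=e^{-|x|^2}$. If $\rho=e^{-|x|^2/2}Q$ and $M=\nabla\log Q$, then $\fa_{\rho,1}$ corresponds to
\[
\fa^M(F,H)=\int\omega\big[\nabla F\cdot(\nabla H-xH)+\lambda FH\big]+\int\omega F\,M\cdot(xH-\nabla H).
\]
By the equality case of \eqref{eq:poisson}, $\fa^0$ is negative on a sufficiently dilated bump function. Hermite functions span a dense subspace of $H^1$, so $\fa^0(P,P)<0$ for some polynomial $P$. Apply Proposition~\ref{prop:selection} to $\fa^0$.

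\subsection{The drift}

Put $u_i(x)=\gamma_i|y_i|^{-2}e^{2y_i\cdot x-|y_i|^2}$ and $M_*=\sum_iu_iy_i$. After translation by $y_i$, the contribution of $u_iy_i$ to $\fa^{M_*}(F,H)$ is
\[
\gamma_i\langle\tau_{y_i}F,\tau_{y_i}H\rangle_\omega+\frac{\gamma_i}{|y_i|^2}\big\langle\tau_{y_i}F,\ y_i\cdot(x-\nabla)\tau_{y_i}H\big\rangle_\omega .
\]
The operator $x-\nabla$ is bounded on the fixed, translation-invariant space $\cE_S$. Hence $\fa^{M_*}=\fa^0+\fe_t+O(1/t)$ on $(\cE_S,\|\cdot\|_t)$.

Set $L=t^4$, $\psi(s)=(1+s^L)^{-1}$ and $c_L=2L\int_0^\infty\psi$. Define
\[
Q_n=\prod_{i=1}^I\prod_{r=1}^n\Big(1+\Big(\frac{u_i}{c_Lr}\Big)^L\Big).
\]
This is a positive combination of exponentials $E_m$ with $m\in L\mathbb Z^d$, and it includes $m=0$. Moreover,
\[
\nabla\log Q_n=\sum_iu_{i,n}y_i,\qquad u_{i,n}=2L\sum_{r=1}^n\psi(c_Lr/u_i).
\]
As $n\to\infty$, $u_{i,n}$ increases to a limit $u_{i,\infty}$. Comparing the sum with the integral of the decreasing function $\psi$ gives
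\[
0\leq u_i-u_{i,\infty}\leq\min\{u_i,2L\}\leq\sqrt{2Lu_i}.
\]
Elements of the $\|\cdot\|_\omega$ unit ball of $\cE_S$, and their gradients, are $O(e^{C|x|})$. Replacing $u_i$ by $u_{i,\infty}$ therefore changes the form by at most
\[
C\sqrt{L\gamma_i}\int e^{-|x|^2+y_i\cdot x-|y_i|^2/2+C|x|}\,dx\leq Ct^2e^{-|y_i|^2/4+C|y_i|}=o(1).
\]
By dominated convergence, we can choose $n=n(t)$ so that replacing $u_{i,\infty}$ by $u_{i,n}$ also costs $o(1)$. Put $\rho_t=e^{-|x|^2/2}Q_n$. Then $\fa_{\rho_t,1}$ is uniformly invertible with negative determinant on $(V_S,\|\cdot\|_t)$.

\subsection{The added directions}

Let $S'\subset L\mathbb Z^d\setminus\{0\}$ be the set of nonzero centers of $\rho_t$, and give $V_{S'}$ the $L^2$ norm. Write $\phi\in V_{S'}$ as $\sum\phi_m$ with $\phi_m\in V_{\{m\}}$. Direct computation gives
\[
\|\nabla\phi_m\|_{L^2}^2\geq\tfrac d2\|\phi_m\|_{L^2}^2,\qquad |\phi_m|+|\nabla\phi_m|\leq C\|\phi_m\|_{L^2}e^{-|x-m|^2/4}.
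\]
Since $\sum_{m\in L\mathbb Z^d\setminus\{0\}}e^{-|m|^2/8}\to0$, the cross terms in $\|\phi\|_{L^2}^2$ and $\|\nabla\phi\|_{L^2}^2$ are $o(1)\sum\|\phi_m\|_{L^2}^2$, whatever the size of $S'$. By \eqref{eq:poisson},
\[
\fa_{\rho_t,1}(\phi,\phi)\geq(\lambda-o(1))\|\phi\|_{L^2}^2 .
\]
This block is thus uniformly invertible with positive determinant.

By \eqref{eq:sizes}, $|\nabla\log\rho_t|\leq|x|+\sum|y_i|u_i\leq Ce^{Ct^3|x|}$. For $h\in V_S$ and $\phi_m$, both of unit $L^2$ norm, it follows that
\[
|\fa_{\rho_t,1}(h,\phi_m)|+|\fa_{\rho_t,1}(\phi_m,h)|\leq e^{Ct^6+Ct^3|m|-|m|^2/8}\leq e^{-|m|^2/16},
\]
because $|m|\geq t^4$. Summing over $m$ shows that the off-diagonal blocks are $o(1)$. Hence $\det\fa_{\rho_t,1}<0$ on $V_{S\cup S'}$ for large $t$.

Fix such a $t$ and let $\rho=\rho_t+\epsilon\sum_{m\in S\setminus\{0\}}\chi_m$. Then $V_\rho=V_{S\cup S'}$. As $\epsilon\to0$, $\nabla\log\rho$ converges to $\nabla\log\rho_t$ and is bounded by $|x|+\max_{S\cup S'}|m|$. The determinant therefore stays negative for small $\epsilon$. This proves Proposition~\ref{prop:poisson}.

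\section{The field of a remote component}\label{app:remote}

This appendix proves Proposition~\ref{prop:remote}. We first determine the decay of the radial function $\Gamma=\sum_{j\geq0}\fn^jf^{*j}*\chi$, and then compute the blocks of the form.

Let $\mathsf U$ be the renewal measure of the probability law $\fn e^{\beta^2v/2}\mu(dv)$, started at $1$. With $r=|x|$,
\[
\Gamma(r)\propto\int_{[1,\infty)}v^{-d/2}\exp\Big\{-\frac{\beta^2v}2-\frac{r^2}{2v}\Big\}\,\mathsf U(dv).
\]
Since $v\geq1$, the ratio $\chi/\Gamma$ is nonincreasing in $r$. Also, $-\Gamma'/\Gamma$ is the mean of $r/v$ under the normalized integrand.

The tilted law has finite mean, so $\mathsf U[1,v]/v$ has a positive finite limit by the elementary renewal theorem. Under the substitution $v=r\zeta$, the exponent becomes $-r(\beta^2\zeta+\zeta^{-1})/2$, whose unique maximum is at $\zeta=1/\beta$. Each neighborhood of this point has $\mathsf U$-mass of order $r$, and its complement has exponentially small probability under the normalized integrand. As $r/v\leq r$, we obtain $-\Gamma'/\Gamma\to\beta$. Consequently $\log\Gamma$ is Lipschitz, and
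\begin{equation}\label{eq:ratio}
\frac{\Gamma(R\be_1)}{\Gamma(x+R\be_1)}\longrightarrow e^{\beta x_1},\qquad\frac{\Gamma(R\be_1)}{\Gamma(x+R\be_1)}\leq e^{C|x|}.
\end{equation}

Write $\rho=\sum w_j\chi_{m_j}$ and $\epsilon=e^{-R^{3/2}}$. With $\Gamma_R=\tau_{R\be_1}\Gamma+\epsilon\sum w_j\tau_{-m_j}\Gamma$, we have
\[
\fa_{\rho_R,\bar p_R}(h,\phi)=\int\frac h{\Gamma_R}\big(\lambda\rho_R\phi-\nabla\cdot(\rho_R\nabla\phi)\big).
\]
Set $\eta_R^2=\Gamma(R\be_1)/\epsilon$. This tends to infinity and is $O(e^{R^{3/2}})$. By \eqref{eq:ratio}, $\Gamma(R\be_1)/\Gamma_R$ converges to $e^{\beta x_1}$ and is bounded by $e^{C|x|}$.

On $V_\rho\times V_\rho$, the summand $\chi_{-R\be_1}$ of $\rho_R$ contributes $O(e^{-cR^2})$. The contribution of $\epsilon\rho$, multiplied by $\eta_R^2$, converges to $\fb_\rho$. The off-diagonal blocks are $O(e^{-cR^2})$ by \eqref{eq:form}, because $\bar p_R\leq1$ and $|\nabla\log\rho_R|\leq|x|+R+C$. These errors remain negligible after multiplication by $\eta_R^2$.

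After translation, the remaining block converges to $\mathfrak h=\fa_{\chi,\chi/\Gamma}$ by dominated convergence. By parity, $\mathfrak h$ is diagonal in the basis $\chi,x_1\chi,\dots,x_d\chi$. The two factors in \eqref{eq:hermite} decrease with $|x|$, and their means under the densities proportional to $h^2$ are $\lambda$ and $\lambda+1$. Since $\chi/\Gamma$ is also nonincreasing, Chebyshev's association inequality shows that every diagonal entry is positive. This proves Proposition~\ref{prop:remote}.

\section{Realization in the exponentially weighted form}\label{app:tilted}

This appendix proves Proposition~\ref{prop:tilted}. Since $\fb_\rho$ is linear in $\rho$, each penalty is generated by a single component. One further component controls the added tangent directions.

The determinant of $\fb_\chi$ on $V_\chi$ is analytic in $\beta$ and positive at $\beta=0$. Choose $\beta\in(2\sqrt\lambda,\ell)$ at which it does not vanish. If it is negative, take $\rho=\chi$. From now on assume that it is positive.

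Let $\omega=e^{-3|x|^2/2+\beta x_1}$ and define
\[
\fb^y(F,H)=\int\omega\big[(\nabla F-(x+y-\beta\be_1)F)\cdot(\nabla H-(x+y)H)+\lambda FH\big].
\]
Up to a positive constant, $\fb^0$ corresponds to $\fb_\chi$. The substitution $h=e^{-\beta x_1/2}\varphi$ gives
\[
\fb_\chi(h,h)=\int\chi\big[|\nabla\varphi|^2+(\lambda-\beta^2/4)\varphi^2\big],
\]
which is negative for a sufficiently wide cutoff function $\varphi$. The form is continuous on $H^1$, so $\fb^0(P,P)<0$ for some polynomial $P$. Apply Proposition~\ref{prop:selection} to $\fb^0$.

Write $*$ for the index $I+1$. Put $y_0=0$ and $y_*=t^7\be_2$, and set
\[
w_0=1,\qquad w_i=\gamma_i|y_i|^{-2}\quad(1\leq i\leq I),\qquad w_*=e^{-t^{15/2}}.
\]
The function $\rho_t=e^{|x|^2-\beta x_1}\sum_{i=0}^{I+1}w_i\,\omega(x-y_i)$ is a mixture with centers $3y_i$, and
\begin{equation}\label{eq:sum}
\fb_{\rho_t}(F,H)=\sum_{i=0}^{I+1}w_i\,\fb^{y_i}(\tau_{y_i}F,\tau_{y_i}H).
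\end{equation}
We study this form on the direct sum of $\cE^0=\cE_S$ and the spaces $\cE^j=\cE_{\{3y_j\}}$, $1\leq j\leq I+1$.

\subsection{The selected block}

On any fixed space $\cE_Z$, uniformly for $|y|\geq1$,
\begin{equation}\label{eq:large}
\fb^y(F,H)=|y|^2\langle F,H\rangle_\omega+O(|y|)\|F\|_\omega\|H\|_\omega .
\end{equation}
On $\cE^0$, the term $i=*$ in \eqref{eq:sum} is $O(w_*e^{Ct^7})=o(1)$. Thus $\fb_{\rho_t}=\fb^0+\fe_t+o(1)$ for the norm $\|\cdot\|_t$. This block is uniformly invertible with negative determinant.

\subsection{The added blocks}

Let $j\geq1$. A constant multiple of $F\mapsto E_{3y_j}\tau_{-2y_j}F$ is a $\|\cdot\|_\omega$-isometry from $\cE_{\{0\}}$ onto $\cE^j$, and it pulls $\fb^y$ back to $\fb^{y-y_j}$. It follows that each $\fb^{y_i}$ has norm at most $t^C$ on $(\cE^j,\|\cdot\|_\omega)$. It also follows that $\fb^{y_*}$ is uniformly invertible there, with positive determinant. For $j\leq I$ this comes from \eqref{eq:large}, and for $j=*$ from our assumption on $\fb_\chi$.

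Give $\cE^j$ the norm $w_*^{1/2}\|\tau_{y_*}F\|_\omega$. For $F\in\cE^j$, the quantities $\|\tau_yF\|_\omega$ and $e^{3y_j\cdot y}\|F\|_\omega$ agree within a factor $C(1+|y|)$. By \eqref{eq:sizes}, $y_j\cdot(y_*-y_i)\geq t^8/2$ for $0\leq i\leq I$ and large $t$. Consequently,
\[
w_i\|\tau_{y_i}F\|_\omega^2\leq e^{-t^8}\,w_*\|\tau_{y_*}F\|_\omega^2,\qquad0\leq i\leq I.
\]
All terms of \eqref{eq:sum} other than $i=*$ are thus $o(1)$ on $\cE^j$. Each added block is uniformly invertible with positive determinant.

\subsection{The off-diagonal blocks}

For $F\in\cE^j$ with $j\geq0$,
\[
\omega^{1/2}(|F|+|\nabla F|)\leq t^C\|F\|_\omega\,e^{-|x-2y_j|^2/2}.
\]
The points $y_j$ are at mutual distance at least $t$. Hence, for $F$ and $H$ in different blocks,
\[
|\fb^{y_i}(F,H)|\leq t^Ce^{-ct^2}\|F\|_\omega\|H\|_\omega .
\]
Translations preserve the blocks, and on each block $w_i^{1/2}\|\tau_{y_i}F\|_\omega$ is at most the norm chosen above. By \eqref{eq:sum}, the off-diagonal blocks are $o(1)$. The determinant of $\fb_{\rho_t}$ on the direct sum is therefore negative for large $t$.

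Fix such a $t$ and add components with sufficiently small weights at the points of $S\setminus\{0\}$. The direct sum is now the full tangent space, and the determinant remains negative by linearity of $\fb_\rho$ in $\rho$. This proves Proposition~\ref{prop:tilted}.

\end{document}
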